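# A Sharp Privacy Threshold for Distributed Kernel Regression in Strong Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed kernel methods for data silos aim to keep records private and to be rate-optimal in every metric from the $L^2$ norm ($\gamma=0$) to the RKHS norm ($\gamma=1$). We determine when these aims are compatible under the standard dimension-free assumptions, with regularity $r$, effective dimension exponent $s$ and $N$ records. For $\gamma<1-s$, a differentially private distributed protocol attains the optimal rate. For $\gamma\ge1-s$, the minimax risk under $(\varepsilon,\delta)$-differential privacy has the additional term $(1+N\delta)^{-(2r-\gamma)}$, however large $\varepsilon$ is. It therefore does not tend to zero when $\delta\le1/N$. In this range, every rate-optimal algorithm lets a membership test identify of order $N^{s/(2r+s)}$ training records, and this number is sharp. The threshold is the point at which the paths of the Gaussian process associated with the kernel cease to have finite norm.

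## 1 Introduction

When records are held by agents that may not pool them, a natural approach is to fit local models and combine the results. For kernel ridge regression, this retains the statistical accuracy of the pooled sample as long as the agents are not too numerous [28]. Wang et al. [26] showed how to tune such a scheme by exchanging coefficients in a public basis. Lin [19] replaced their cross-validation by a Lepskii principle, in order to obtain optimal rates in the reproducing kernel Hilbert space (RKHS) norm as well as in $L^2$. The stronger norm matters because it controls the error under covariate shift.

Privacy in [19, 26] is informal: it means that raw records are not transmitted. This leaves open whether any algorithm can be optimal in the stronger metrics while provably protecting its records. Without privacy, the metric is no obstacle, since one estimator is optimal along the whole scale of norms between $L^2$ and the RKHS [2, 3, 15].

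Earlier work on differential privacy does not settle the question. Dimension-free guarantees for linear and kernel models concern prediction error [9, 17, 18, 23]. Among them, Lee, Park and Ahn [18] work under assumptions closest to ours. The federated rates of [7] are for a known design on an interval. Fingerprinting arguments [6, 8, 14] show that private parameter estimation depends on the dimension for nearly isotropic data. For decaying spectra the picture is mixed. The dependence can disappear if the covariance is known [11] or has a very large spectral gap [22], while a moderate gap need not remove it [25]. The need for a released function to be compatible with the added noise is known for Gaussian mechanisms [16, 20]. Memorization is known to be necessary for certain classification and convex optimization tasks [1, 4].

This paper answers the question under the regularity and capacity assumptions of [19]. We find the metric at which dimension-free private learning becomes impossible and the minimax rate on both sides of it (Theorem 1). Beyond that metric, we find how many records must be given up for a prescribed accuracy (Theorem 2). The same dichotomy holds for every sufficiently spread-out design whose orientation is unknown (Theorem 3).

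The lower bounds rest on a converse of the representer theorem. An estimate with bounded error in a strong norm is essentially a kernel expansion over the training inputs, and each coefficient can be read off without knowing the other records. The link between rotation invariance and kernel expansions is known [27]. The new point is that a divergent trace leaves too little room for noise to conceal the coefficients. The upper bounds combine noisy gradient descent, as in [23], with a sequential form of randomly pivoted Cholesky sampling [10].

## 2 Private Distributed Kernel Regression

This section introduces the metrics, two measures of disclosure, and the protocol.

### 2.1 Error metrics

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$ with $K(x,x)\le1$. Let $\mathcal H_K$ be its RKHS and $K_x=K(x,\cdot)$. The data $D=D_1\cup\dots\cup D_m$ consist of $N$ independent records $(x_i,y_i)$ with law $\rho$, and agent $j$ holds $D_j$. The sizes $|D_j|$ are arbitrary and public. The target is $f_\rho(x)=E[y|x]$.

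Write $L=E[K_x\otimes K_x]$ for the integral operator on $\mathcal H_K$, and $\mathcal N(t)=\operatorname{Tr}(L(L+t)^{-1})$ for the effective dimension. For $0\le\gamma\le1$ put
$$
\|f\|_{(\gamma)}=\|L^{(1-\gamma)/2}f\|_K .
$$
Then $\|\cdot\|_{(0)}$ is the $L^2_{\rho_X}$ norm and $\|\cdot\|_{(1)}=\|\cdot\|_K$. An *estimator* is any randomized map from data sets to $\mathcal H_K$. Its *risk* is $E\|\hat f-f_\rho\|_{(\gamma)}^2$.

### 2.2 Privacy and exposure

A random output $Y(D)$ is *$(\varepsilon,\delta)$-differentially private* (DP) if
$$
\Pr(Y(D)\in S)\le e^\varepsilon\Pr(Y(D')\in S)+\delta
$$
for all measurable $S$ and all $D,D'$ that differ in one record. One normally requires $\delta\ll1/N$, because publishing each record with probability $\delta$ is $(0,\delta)$-DP.

To measure disclosure by an arbitrary estimator, we count the records it gives away. A *membership test of level $q$* is a function $\psi(\hat f,x,y)\in\{0,1\}$ that flags a fresh record from $\rho$ with probability at most $q$. It may depend on $\rho$, but it has no access to the other training records. The *exposure* of $\hat f$ is
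$$
\mathrm{Ex}_q(\hat f,\rho)=\sup_\psi\ E\sum_{i=1}^N\psi(\hat f,x_i,y_i).
$$
For an $(\varepsilon,\delta)$-DP estimator it is at most $N(e^\varepsilon q+\delta)$.

### 2.3 The protocol

The parameters are an integer $T\ge1$, a privacy level $\varepsilon\in(0,1]$ and an exponent $b\ge1$. Put $n_0=\lfloor N/4\rfloor$. The records in $2n_0$ fixed positions are *reserved*, and the other $n=N-2n_0$ are *fitting* records.

- *Step 1. Public basis.* Choose, independently of the data, a finite net of $\mathcal X$ such that the orthogonal projection $\Pi$ onto the span of its kernel sections satisfies $\sup_x\|(I-\Pi)K_x\|_K\le N^{-3}$. Compactness makes this possible.

- *Step 2. Noisy gradient descent.* Let $\mathrm{clip}$ denote truncation to $[-c_N,c_N]$, where $c_N=C_1\log N$ for a large absolute constant $C_1$. Put $v=32bTc_N^2\varepsilon^{-2}\log N$ and $\tilde f_0=0$. For $t=0,\dots,T-1$, agent $j$ sends
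$$
G_{j,t}=\sum_{(x,y)\in D_j\text{ fitting}}\mathrm{clip}\big(y-\tilde f_t(x)\big)\,\Pi K_x+\sqrt v\,\xi_{j,t},
$$
where the $\xi_{j,t}$ are independent standard Gaussian vectors in the range of $\Pi$. The global agent broadcasts $\tilde f_{t+1}=\tilde f_t+n^{-1}\sum_jG_{j,t}$. The first estimate is $\tilde f=\tilde f_T$.

- *Step 3. Publishing a few inputs.* Put $\pi=T/n_0$, assumed to be at most $1/2$. Draw $i_*$ uniformly from $\{n_0,\dots,2n_0-1\}$ and visit the first $i_*$ reserved inputs in order. The holder of the current input $x$ publishes it with probability $\pi\operatorname{dist}^2(K_x,V)$, where $V$ is the span of the kernel sections published so far.

- *Step 4. Interpolation.* The second estimate $\hat f$ is the orthogonal projection of $\tilde f$ onto the final space $V$.

Steps 1 and 2 are enough for the weak metrics. In a strong metric, the noise in $\tilde f$ has a large norm because it occupies many directions. Steps 3 and 4 remove most of these directions at the price of publishing some inputs. The lower bounds show that this price cannot be reduced.

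## 3 Theoretical Verifications

We use the assumptions of [19] with normalized constants. Other constants affect the upper bounds only by constant factors.

**Assumption 1.** $E[\exp|y-f_\rho(x)|\mid x]\le2$ almost surely.

**Assumption 2.** $f_\rho=L^{r-1/2}h$ for some $h$ in the closed range of $L$ with $\|h\|_K\le1$.

**Assumption 3.** $\mathcal N(t)\le4t^{-s}$ for all $t>0$.

Assumption 2 is the usual source condition of order $r$, written in $\mathcal H_K$. Let $\mathcal P_{r,s}$ be the class of laws satisfying all three assumptions. Unless stated otherwise,
$$
\tfrac12\le r\le1,\qquad0<s<1,\qquad0\le\gamma\le1,\qquad\gamma<2r .
$$
The symbols $\lesssim$ and $\gtrsim$ hide constants depending only on $r,s,\gamma,b$, and never on the kernel or the input dimension. Set $T_*=\lceil N^{1/(2r+s)}\rceil$ and
$$
\Phi_\gamma(N,\delta)=
\begin{cases}
N^{-\frac{2r-\gamma}{2r+s}},&\gamma<1-s,\\[2pt]
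N^{-\frac{2r-\gamma}{2r+s}}+(1+N\delta)^{-(2r-\gamma)},&\gamma\ge1-s.
\end{cases}
$$

**Theorem 1 (minimax rate).**

(i) *Let $N$ be large, $0<\varepsilon\le1$, $N^{-b}\le\delta\le1$, and*
$$
m\le\varepsilon^2N^{\frac{2r+s-1}{2r+s}}/\log^3N. \tag{1}
$$
*If $\gamma<1-s$, run Steps 1–2 with $T=T_*$. If $\gamma\ge1-s$, run Steps 1–4 with $T=\min\{T_*,\lfloor n_0\delta\rfloor\}$, and output zero if $T=0$. For every kernel, the whole transcript is $(\varepsilon,\delta)$-DP and the risk is $\lesssim\Phi_\gamma(N,\delta)$ on $\mathcal P_{r,s}$. Moreover, for $T=T_*$,*
$$
\sup_{x\in\mathcal X}E\big(\tilde f(x)-f_\rho(x)\big)^2\lesssim N^{-\frac{2r-1}{2r+s}}. \tag{2}
$$

(ii) *Fix any $N\ge1$, $\varepsilon\ge0$ and $\delta\in[0,1]$. Let $K$ be the linear kernel on the unit ball of $\mathbb R^P$, with $P$ sufficiently large. Every $(\varepsilon,\delta)$-DP estimator has risk $\gtrsim\Phi_\gamma(N,\delta)$ for some $\rho\in\mathcal P_{r,s}$.*

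For fixed $\varepsilon$, condition (1) is the bound on the number of agents in [19]. The lower bound applies even to a trusted curator who sees all the data and releases only the final estimate. For $\gamma\ge1-s$ and $\delta\le1/N$, it is a positive constant. Attaining the non-private rate requires $N\delta\gtrsim N^{1/(2r+s)}$.

The next theorem shows that this failure of differential privacy corresponds to actual disclosure.

**Theorem 2 (exposure).** *Let $\gamma\ge1-s$ and $N^{-\frac{2r-\gamma}{2r+s}}\le\Delta\le\Delta_0$, where $\Delta_0>0$ is a small constant.*

(i) *Under (1) and for large $N$, Steps 1–4 with $T=\lceil\Delta^{-1/(2r-\gamma)}\rceil$ have risk $\lesssim\Delta$ and*
$$
\mathrm{Ex}_q(\hat f,\rho)\lesssim\Delta^{-\frac s{2r-\gamma}}
$$
*for every kernel, every $\rho\in\mathcal P_{r,s}$ and every $q\le1/N$.*

(ii) *Fix any $q\in(0,1)$ and take the linear kernel in sufficiently large dimension $P$. Every estimator with risk at most $\Delta$ on $\mathcal P_{r,s}$ satisfies*
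$$
\mathrm{Ex}_q(\hat f,\rho)\gtrsim\Delta^{-\frac s{2r-\gamma}}\qquad\text{for some }\rho\in\mathcal P_{r,s}.
$$

At the optimal rate, the exposure is of order $N^{s/(2r+s)}$, which is the effective dimension. For $r>1/2$, this lower bound applies to every algorithm that has the dimension-free $\mathcal H_K$ guarantee stated in [19], whatever messages it exchanges. Our test uses one prediction of $\hat f$ per candidate record. Keeping the model behind a query interface therefore gives no protection.

The lower bounds can be strengthened in three ways.

**Corollary 1.**

(a) *If $\gamma>1-s$, a dimension $P$ polynomial in $N$, $e^\varepsilon$ and $1/q$ suffices in Theorems 1(ii) and 2(ii).*

(b) *If $\gamma=1$, the lower bound $(1+N\delta)^{-(2r-1)}$ and Theorem 2(ii) also hold for the Gaussian kernel $e^{-|x-x'|^2/2}$ on the unit ball of $\mathbb R^P$.*

(c) *Let $\gamma\ge1-s$ and $\varepsilon\ge0$, and let $a_N\in(0,1]$ tend to zero. There is a single Mercer kernel on a compact space for which, for every $N$, all $(\varepsilon,1/N)$-DP estimators have worst-case risk $\gtrsim a_N$ on $\mathcal P_{r,s}$.*

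We next show that the threshold does not depend on a specially chosen design. Let $z=(z^{(k)})_{k\ge1}$ be a random vector in the unit ball of $\ell^2$ with $E[z^{(k)}z^{(l)}]=\sigma_k1_{\{k=l\}}$ and $\sigma_k>0$. Call $z$ *diffuse* if
$$
\ell_M(z):=\sum_{k\le M}(z^{(k)})^2/\sigma_k\longrightarrow\infty\quad\text{almost surely as }M\to\infty .
$$
Independent symmetric signs $z^{(k)}=\pm\sqrt{\sigma_k}$ are diffuse. So is the Mercer feature vector $(\sqrt{\sigma_k}\phi_k(x))_k$ whenever $\rho_X$ has no atoms and $\mathcal H_K$ is dense in $L^2_{\rho_X}$. Indeed, suppose $\sum_k\phi_k^2\le C$ on a set of positive measure. Parseval's identity and the Cauchy–Schwarz inequality give $\rho_X(S)\le C\rho_X(S)^2$ for each of its subsets $S$, which is impossible without atoms.

Write $z_{\le P}$ for the first $P$ coordinates. For $|\theta|\le1$ and an orthogonal $P\times P$ matrix $O$, consider the linear kernel and the law
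$$
x=Oz_{\le P},\qquad y=\langle O\theta_{\le P},x\rangle+\text{independent Gaussian noise of variance }1/4. \tag{3}
$$
The learner may know the law of $z$, but it does not know $O$.

**Theorem 3 (dichotomy for every diffuse design).** *Let $z$ be diffuse, with $\sigma_1\ge\sigma_2\ge\cdots$, and let $0\le\gamma\le1$.*

(a) *Suppose $\sum_k\sigma_k^{1-\gamma}<\infty$. For fixed $\varepsilon>0$ and $b\ge1$, there is an $(\varepsilon,N^{-b})$-DP estimator with risk $O(N^{-\frac{1-\gamma}{2-\gamma}})$, uniformly in $P$, $O$ and $\theta$.*

(b) *Suppose $\sum_k\sigma_k^{1-\gamma}=\infty$. For all $N,\varepsilon,\delta,\theta$,*
$$
\liminf_{P\to\infty}\ \inf_{\hat f\ (\varepsilon,\delta)\text{-DP}}\ \sup_O\ E\|\hat f-f_\rho\|_{(\gamma)}^2\ \ge\ (1-N\delta)\sum_k\sigma_k^{1-\gamma}\theta_k^2 .
$$

(c) *Suppose again that the series diverges. Fix $N$, $d\ge40$ and $q\in(0,1)$, and let $P$ be large. Suppose an estimator has risk at most $\sigma_d^{2r-\gamma}/64$ for all laws (3) satisfying Assumption 2. Then $\mathrm{Ex}_q\ge d/(40\log(N+1))$ for one of them.*

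In (b), the sum on the right is the limiting risk of the zero function, so for $\delta\ll1/N$ the data are of essentially no use. A Gaussian process with covariance $K$ has squared $\gamma$-norm $\sum_k\sigma_k^{1-\gamma}g_k^2$, with independent standard Gaussian $g_k$. The criterion in Theorem 3 is thus the classical criterion for its paths to have finite norm [13, 24]. In this setting, when Gaussian process noise is too rough for the metric, every other private mechanism fails too.

**Remark 1.** Integrating (2) gives the $\mathcal H_K$ rate for the prediction error under every fixed test distribution. The protection against covariate shift that motivates the RKHS norm in [19] is therefore available with full privacy, although the norm bound itself is not.

**Remark 2.** The lower bounds concern guarantees that are uniform in the input dimension, as those of [19] are. They do not exclude private $\mathcal H_K$ estimation for a particular low-dimensional kernel, and we have not found the smallest dimension at which they hold. The choice of $T$ uses $r$ and $s$. We make no claim that the protocol is economical in communication.

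## 4 Proofs

Sections 4.1 and 4.2 prove the upper bounds. Section 4.3 proves the converse representer theorem, and Section 4.4 derives the lower bounds from it. We write $\preceq$ for the order on self-adjoint operators. Put $\lambda=1/T$ and $[f]^2=\langle f,(L+\lambda)f\rangle_K$. Since $t^{1-\gamma}\le\lambda^{-\gamma}(t+\lambda)$,
$$
\|f\|_{(\gamma)}^2\le\lambda^{-\gamma}[f]^2. \tag{4}
$$

### 4.1 Privacy and noisy gradient descent

Let $k_{\rm pub}$ be the number of inputs published in Step 3.

**Lemma 1.** *The transcript of Steps 1–2 is $(\varepsilon,N^{-b})$-DP. That of Steps 1–4 is $(\varepsilon,\max\{\pi,N^{-b}\})$-DP. For $q\le1/N$, we have $\mathrm{Ex}_q(\hat f,\rho)\le Ek_{\rm pub}+4$.*

*Proof.* Given the past, changing a fitting record moves the mean of one message per round by at most $2c_N$. By [5], the adaptive composition of $T$ Gaussian mechanisms with sensitivity $2c_N$ and variance $v$ is $(\omega+2\sqrt{\omega\log(1/\delta')},\delta')$-DP for every $\delta'\in(0,1)$, where $\omega=2Tc_N^2/v$. Here $\omega=\varepsilon^2/(16b\log N)$, and $\delta'=N^{-b}$ gives the first claim. Step 3 does not use the fitting records.

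For a reserved record $i$, implement the decision to publish with an independent uniform variable $U_i$. If $U_i>\pi$, the record is not published, whatever its value. Changing it therefore changes the law of the transcript by at most $\pi$ in total variation. This gives the second claim.

Let $\psi$ have level $q$. A fitting record is flagged with probability at most $e^\varepsilon q+N^{-b}\le4/N$. For a reserved record $i$, let $\hat f^{\,-i}$ be the output when $i$ is skipped. It is independent of record $i$ and of $U_i$, and it equals $\hat f$ unless $i$ is published. Let $q_i$ be the probability that $\psi(\hat f^{\,-i},\cdot)$ flags an independent record. Then $(1-\pi)q_i\le q$. Hence record $i$ is flagged without being published with probability at most $q_i\le2q$. Summing over records proves the last claim. $\square$

For the rest of Sections 4.1 and 4.2, assume that (1) holds, $1\le T\le T_*$, and $N$ is large. Then
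$$
\lambda^{-s}/N\lesssim\lambda^{2r},\qquad\bar v:=mv/n^2\lesssim1/N,\qquad T\bar v\le1,\qquad\pi\le1/2. \tag{5}
$$
The last two inequalities use $2r+s>1$.

Let $L_D=n^{-1}\sum_iK_{x_i}\otimes K_{x_i}$, where the sum is over fitting records. Define
$$
\mathcal E=\{L+\lambda\preceq2(L_D+\lambda)\}.
$$
The operator Bernstein inequality gives $\Pr(\mathcal E^c)\le\beta$ whenever $n\lambda\ge C\log(n/\beta)$, for an absolute constant $C$; see [21]. Thus $\Pr(\mathcal E^c)\le N^{-20}$.

**Proposition 1.** *There are random elements $u,\zeta\in\mathcal H_K$, depending only on the fitting records and the noise of Step 2, such that:*

1. *$\tilde f=u+\zeta$ with probability at least $1-N^{-20}$;*
2. *$E\big([u-f_\rho]^21_{\mathcal E}\big)\lesssim\lambda^{2r}$;*
3. *given the records, $\zeta$ is centered Gaussian, and on $\mathcal E$ its covariance is $\preceq CN^{-1}(L+\lambda)^{-1}$.*

*Proof.* Put $B=n^{-1}\sum_iy_iK_{x_i}$ and $L'=\Pi L_D\Pi$. Without clipping, the iterates are $u_t+\zeta_t$, where
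$$
u_{t+1}=(I-L')u_t+\Pi B,\qquad\zeta_{t+1}=(I-L')\zeta_t+\sqrt{\bar v}\,\xi_t .
$$
Here $u_0=\zeta_0=0$, and the $\xi_t$ are independent standard Gaussian vectors in the range of $\Pi$. Set $u=u_T$ and $\zeta=\zeta_T$.

Compare $u_t$ with ordinary gradient descent, $f_{t+1}=(I-L_D)f_t+B$ with $f_0=0$. Put $\bar y=n^{-1}\sum_i|y_i|$. Then
$$
\|L'-L_D\|\le2N^{-3},\qquad\|(I-\Pi)B\|_K\le N^{-3}\bar y,\qquad\|f_t\|_K\le t\bar y .
$$
Since $I-L'$ is a contraction and $T\le N$, it follows that
$$
\|u_t-f_t\|_K\le3\bar y/N\qquad(t\le T). \tag{6}
$$

Let $\epsilon_i=y_i-f_\rho(x_i)$ and $g_t(a)=\sum_{l<t}(1-a)^l$. For $a\in[0,1]$, we have $g_t(a)\le\min\{t,1/a\}$, so $g_T(a)\le2/(a+\lambda)$. Also
$$
f_t-f_\rho=-(I-L_D)^tf_\rho+g_t(L_D)\frac1n\sum_i\epsilon_iK_{x_i}. \tag{7}
$$
On $\mathcal E$, operator monotonicity gives $L^{2r-1}\preceq2(L_D+\lambda)^{2r-1}$. Hence $f_\rho=(L_D+\lambda)^{r-1/2}h'$ with $\|h'\|_K^2\le2$. Since $(a+\lambda)^r(1-a)^T\le\lambda^r$, the first term of (7) at $t=T$ has $[\,\cdot\,]^2\le4\lambda^{2r}$.

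Given the inputs and on $\mathcal E$, the second term has expected $[\,\cdot\,]^2$ at most
$$
\frac Cn\operatorname{Tr}\big(L_D(L_D+\lambda)^{-1}\big)\le\frac{2C}n\operatorname{Tr}\big(L_D(L+\lambda)^{-1}\big).
$$
The last trace has mean $\mathcal N(\lambda)$. Together with (5) and (6), this proves item 2.

On $\mathcal E$, the conditional covariance of $\zeta$ is
$$
\bar v\sum_{t<T}(I-L')^{2t}\Pi\preceq2\bar v(L'+\lambda)^{-1}\preceq4\bar v(L_D+\lambda)^{-1}\preceq8\bar v(L+\lambda)^{-1}.
$$
This proves item 3.

For item 1, evaluate (7) at a fitting input. The first term is at most $1$ in absolute value. The second is a linear combination of the $\epsilon_i$ whose squared coefficients sum to at most $t/n\le2$. The value of $\zeta_t$ there is Gaussian with variance at most $T\bar v\le1$. Now use Assumption 1, Bernstein's inequality, (6), and a union bound over inputs and rounds. If $C_1$ is large, all residuals of the unclipped iteration are at most $c_N$ in absolute value with probability at least $1-N^{-20}$. On that event the clipped and unclipped iterations coincide. $\square$

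### 4.2 Interpolation and the upper bounds

Let $R$ be the orthogonal projection onto the complement of the final space $V$, so that $\hat f=(I-R)\tilde f$. It is independent of Step 2. The next proof uses the expected-residual recursion of randomly pivoted Cholesky [10].

**Proposition 2.** *We have*
$$
ER\preceq\lambda(L+\lambda)^{-1},\qquad E[R(L+\lambda)R]\preceq2\lambda^2(L+\lambda)^{-1},\qquad Ek_{\rm pub}\lesssim T^s .
$$

*Proof.* For the analysis, continue Step 3 through all $2n_0$ reserved inputs. Let $R_i$ be the complementary projection after $i$ inputs, and let $Q_i=ER_i$. Publishing $x$ subtracts $(R_iK_x\otimes R_iK_x)/\|R_iK_x\|_K^2$ from $R_i$, and it happens with probability $\pi\|R_iK_x\|_K^2$. Therefore
$$
Q_{i+1}=Q_i-\pi E[R_iLR_i]. \tag{8}
$$
The operator $Q_i$ is invertible, because nothing has been published with probability at least $(1-\pi)^i$. We have $E[R_iLR_i]\succeq Q_iLQ_i$. Applying $I-X\preceq(I+X)^{-1}$ with $X=\pi Q_i^{1/2}LQ_i^{1/2}$ gives
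$$
Q_{i+1}\preceq Q_i-\pi Q_iLQ_i\preceq(Q_i^{-1}+\pi L)^{-1}.
$$
By induction, $Q_i\preceq(I+i\pi L)^{-1}$. Since $n_0\pi=1/\lambda$, we obtain $ER\preceq Q_{n_0}\preceq\lambda(L+\lambda)^{-1}$.

Averaging (8) over the stopping index $i_*$ gives
$$
E[RLR]=\lambda(Q_{n_0}-Q_{2n_0})\preceq\lambda^2(L+\lambda)^{-1}.
$$
Since $R^2=R$, the second claim follows. Finally,
$$
Ek_{\rm pub}\le\sum_{i<2n_0}\pi\operatorname{Tr}(LQ_i)\le\pi+\sum_{i=1}^{2n_0}\frac1i\,\mathcal N\Big(\frac1{i\pi}\Big)\le1+\frac4s(2T)^s.\qquad\square
$$

**Proof of Theorems 1(i), 2(i) and 3(a).** Privacy and exposure follow from Lemma 1 and Proposition 2. We first bound the errors on the event $\mathcal E\cap\{\tilde f=u+\zeta\}$.

*Weak metrics.* Assumption 3 implies that at most $8t^{-s}$ eigenvalues of $L$ exceed $t$. Grouping the eigenvalues dyadically gives
$$
\operatorname{Tr}\big(L^{1-\gamma}(L+\lambda)^{-1}\big)\lesssim\lambda^{-\gamma-s}\sum_{l\in\mathbb Z}\frac{2^{l(1-\gamma-s)}}{1+2^l}. \tag{9}
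$$
The series converges for $\gamma<1-s$, and in that case also $\operatorname{Tr}L^{1-\gamma}\lesssim1$. By (4), (5) and Proposition 1, the event contributes
$$
\lesssim\lambda^{2r-\gamma}+\lambda^{-\gamma-s}/N\lesssim\lambda^{2r-\gamma}
$$
to the risk of $\tilde f$. For (2), use $(u(x)-f_\rho(x))^2\le\lambda^{-1}[u-f_\rho]^2$ and $E[\zeta(x)^21_{\mathcal E}]\lesssim1/(N\lambda)\lesssim\lambda^{2r-1}$.

*Strong metrics.* On the same event,
$$
\hat f-f_\rho=(u-f_\rho)-R(u-f_\rho)-Rf_\rho+(I-R)\zeta .
$$
For fixed $f$, Proposition 2 gives
$$
E[Rf]^2\le2\lambda^2\langle f,(L+\lambda)^{-1}f\rangle_K\le2[f]^2 .
$$
For $f=f_\rho$, the middle expression is at most $2\lambda^{2r}$. By independence, the first three terms therefore have expected $[\,\cdot\,]^2\lesssim\lambda^{2r}$.

Given $R$ and the records, on $\mathcal E$ the fourth term has expected $[\,\cdot\,]^2$ at most $C/N$ times
$$
\begin{aligned}
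\operatorname{Tr}\big((L+\lambda)(I-R)(L+\lambda)^{-1}(I-R)\big)
&\le k_{\rm pub}+\|L^{1/2}(I-R)(L+\lambda)^{-1/2}\|_{\rm HS}^2\\
&\le k_{\rm pub}+2\mathcal N(\lambda)+2\lambda^{-1}\operatorname{Tr}(LR).
\end{aligned}
$$
By Proposition 2, this has mean $\lesssim\lambda^{-s}$. Hence the event contributes $\lesssim\lambda^{2r-\gamma}$ to the risk of $\hat f$.

*The exceptional event.* It has probability at most $2N^{-20}$. The function $\tilde f$ is always the sum of an element of $\mathcal H_K$ norm at most $Tc_N$ and a Gaussian vector $\zeta'$ with covariance $T\bar v\Pi\preceq I$. The fourth moments of $\zeta'(x)$, $\|\zeta'\|_{(\gamma)}$ and $\|(I-R)\zeta'\|_K$ are at most $3$, $3(\operatorname{Tr}L^{1-\gamma})^2$ and $3N^2$, respectively. By Cauchy–Schwarz, this event contributes $O(N^{-2})$ to each error considered above.

Substituting the stated values of $T$ proves Theorems 1(i) and 2(i). If $T=0$, then $\Phi_\gamma\gtrsim1$ and the zero estimate suffices.

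For Theorem 3(a), necessarily $\gamma<1$, and we may assume $\varepsilon\le1$. Put $S=\sum_k\sigma_k^{1-\gamma}$. Then $\mathcal N(t)\le St^{-(1-\gamma)}$, and the left side of (9) is at most $S/\lambda$. The weak-metric argument applies with $m=1$, $r=1/2$ and $s=1-\gamma$, with constants depending on $S$. It does not otherwise require $s<1$. $\square$

### 4.3 A converse representer theorem

We use the following experiment. The vectors $z_0,z_1,\dots,z_N$ are independent copies of a diffuse $z$, truncated to $P$ coordinates. The vector $\theta$ is independent of them and lies in the unit ball of $\mathbb R^P$. The labels $y_1,\dots,y_N$ are arbitrary random variables. The matrix $O$ is Haar distributed and independent of all these.

An algorithm receives $(Oz_i,y_i)_{i=1}^N$ and outputs $\hat\theta\in\mathbb R^P$. Put $w=O^\top\hat\theta$ and
$$
\mathcal R=E\sum_{k\le P}\sigma_k^{1-\gamma}(w_k-\theta_k)^2 .
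$$
For the linear kernel and the laws (3), $\mathcal R$ is the risk averaged over $(\theta,O)$. The vector $z_0$ plays the role of a fresh input. The $\sigma_k$ need not be ordered.

**Proposition 3.** *Suppose $\sum_k\sigma_k^{1-\gamma}=\infty$. Fix $N$, $d$ and $\eta\in(0,1)$. For all sufficiently large $P$, there is a function $\psi(w,z)\in\{0,1\}$ such that every algorithm with $\mathcal R\le1$ satisfies the following with probability at least $1-\eta$:*
$$
\psi(w,z_0)=0,\qquad\operatorname{dist}\Big(w_{\le d},\ \operatorname{span}\{(z_i)_{\le d}:1\le i\le N,\ \psi(w,z_i)=1\}\Big)\le\eta. \tag{10}
$$

*Proof.* **Step 1: the component outside the span of the inputs.** Let $Z=\operatorname{span}\{z_1,\dots,z_N\}$ and write
$$
w=\sum_{i=1}^N\alpha_iz_i+w^\perp,\qquad w^\perp\in Z^\perp,
$$
taking $\alpha$ of least norm. Let $U$ be a uniformly random orthogonal map that fixes $Z$ pointwise. Replacing $O$ by $OU$ preserves the law of the experiment and leaves the algorithm's input unchanged. It replaces $w^\perp$ by $U^\top w^\perp$.

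Consequently, given $\theta$, all $z_i$, $\alpha$ and $|w^\perp|$, the vector $w^\perp$ is uniform on a centered sphere of $Z^\perp$. Its conditional covariance is $\tau^2\Pi_{Z^\perp}$, where $\tau^2=|w^\perp|^2/\dim Z^\perp$.

Let $S_P=\sum_{k\le P}\sigma_k^{1-\gamma}$. Since $\sigma_k\le1$ and $\dim Z\le N$, we obtain $1\ge\mathcal R\ge(S_P-N)E\tau^2$. Thus, once $S_P>N$,
$$
E|w^\perp_{\le M}|^2\le\frac M{S_P-N}\qquad(M\le P). \tag{11}
$$

**Step 2: vectors that isolate one input.** Put $\underline\sigma_M=\min_{k\le M}\sigma_k$. Define
$$
\varphi_M(z)=\frac1{\ell_M(z)}\Big(\frac{z^{(k)}}{\sigma_k}\Big)_{k\le M},
$$
padded with zeros, and set it to zero if $\ell_M(z)=0$. If $\ell_M(z_i)>0$ and $j\ne i$, then
$$
\langle\varphi_M(z_i),z_i\rangle=1,\qquad E\big[\langle\varphi_M(z_i),z_j\rangle^2\mid z_i\big]=\frac1{\ell_M(z_i)},\qquad|\varphi_M(z_i)|^2\le\frac1{\underline\sigma_M\ell_M(z_i)} .
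$$

Let $\beta=\eta/6$. For $\kappa\in(0,1)$, diffuseness provides $M(\kappa)\ge d$ such that
$$
\Pr\Big(\ell_{M(\kappa)}(z)<\frac{(N+1)^2}{\beta\kappa^2}\Big)\le\frac\beta{N+1}.
$$
For any $M\ge M(\kappa)$, Chebyshev's inequality and a union bound show that, with probability at least $1-2\beta$,
$$
\ell_M(z_i)\ge1,\qquad|\langle\varphi_M(z_i),z_j\rangle|\le\kappa\qquad(0\le i,j\le N,\ i\ne j). \tag{12}
$$

We use this at two scales. Set
$$
M_0=M\Big(\frac1{2N}\Big),\qquad H=\frac6{\underline\sigma_{M_0}\sqrt\beta},\qquad\kappa_1=\frac\eta{8N^2H},\qquad M_1=\max\{M_0,M(\kappa_1)\}.
$$
Take any $P\ge M_1$ with
$$
S_P\ge N+\frac{64N^2M_1}{\beta\eta^2\underline\sigma_{M_1}}. \tag{13}
$$
Use (11), the bounds $\mathcal R\le1$ and $\sigma_k^{1-\gamma}\ge\sigma_k$, and Markov's inequality. With probability at least $1-2\beta$,
$$
|w^\perp_{\le M_1}|\le\frac{\eta\sqrt{\underline\sigma_{M_1}}}{8N},\qquad|w_{\le M_0}|\le1+(\beta\underline\sigma_{M_0})^{-1/2}. \tag{14}
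$$
From now on assume (14), and assume (12) for both $(M_0,1/(2N))$ and $(M_1,\kappa_1)$. These events hold together with probability at least $1-\eta$.

**Step 3: reading the coefficients.** Choose $i$ with $|\alpha_i|$ maximal. By (12) at scale $M_0$,
$$
\tfrac12|\alpha_i|\le|\langle\varphi_{M_0}(z_i),w-w^\perp\rangle|\le\underline\sigma_{M_0}^{-1/2}\big(2+(\beta\underline\sigma_{M_0})^{-1/2}\big).
$$
Hence $\max_i|\alpha_i|\le H$. Put $\alpha_0=0$. At scale $M_1$, for all $0\le i\le N$,
$$
|\langle\varphi_{M_1}(z_i),w\rangle-\alpha_i|\le NH\kappa_1+\frac\eta{8N}=\frac\eta{4N}.
$$
Define
$$
\psi(w,z)=1\big\{|\langle\varphi_{M_1}(z),w\rangle|>\eta/(4N)\big\}.
$$
Then $z_0$ is not flagged, and every unflagged training input has $|\alpha_i|\le\eta/(2N)$. Removing these terms and $w^\perp$ changes $w_{\le d}$ by at most $\eta/2+\eta/(8N)\le\eta$. This proves (10). $\square$

For fixed $O$, the function $\psi(O^\top\hat\theta,O^\top x)$ is a membership test. Its statistic is a known multiple of one value of the linear predictor $\langle\hat\theta,\cdot\rangle$.

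**Lemma 2.** *In Proposition 3, suppose the records are independent and identically distributed given $(\theta,O)$. Then*
$$
\sup_{\theta,O}\mathrm{Ex}_q\ \ge\ E\sum_{i=1}^N\psi(w,z_i)-N\eta/q. \tag{15}
$$
*If the algorithm is $(\varepsilon,\delta)$-DP, then for every measurable set $S$,*
$$
E\sum_{i=1}^N1_S(z_i)\psi(w,z_i)\le Ne^\varepsilon\eta+N\delta\Pr(z\in S). \tag{16}
$$

*Proof.* The false positive probability, averaged over $(\theta,O)$, is at most $\eta$. It exceeds $q$ on a set of parameters of probability at most $\eta/q$. That set contributes at most $N\eta/q$ to the expected count, which proves (15).

For (16), condition on $\theta$, $O$, $D$ and an independent replacement for record $i$. Apply differential privacy to the set of outputs for which $z_i$ is flagged. Multiply by $1_S(z_i)$ and integrate. In the run with the replacement, $z_i$ is a fresh input, so it is flagged with probability at most $\eta$. Sum over $i$. $\square$

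### 4.4 Proofs of the lower bounds

We may assume $\mathcal R\le1$. For the risk bounds there is nothing to prove otherwise, and for the exposure bounds it follows from the hypothesis.

**Proof of Theorem 3(b).** By (16), no training input is flagged with probability at least $1-N\delta-Ne^\varepsilon\eta$. If (10) also holds, then $|w_{\le d}|\le\eta$. Therefore
$$
\mathcal R\ge(1-N\delta-Ne^\varepsilon\eta-\eta)\Big(\Big(\sum_{k\le d}\sigma_k^{1-\gamma}\theta_k^2\Big)^{1/2}-\eta\Big)_+^2 .
$$
Let $P\to\infty$, then $\eta\to0$, and then $d\to\infty$. $\square$

**Proof of Theorem 3(c).** Draw $\theta$ uniformly from the sphere of radius $\sigma_d^{r-1/2}$ in the first $d$ coordinates. Assumption 2 holds, and the risk hypothesis gives $E|w_{\le d}-\theta|^2\le|\theta|^2/64$.

Take $\eta\le|\theta|/8$. By Markov's inequality and (10), with probability at least $5/8$ the vector $\theta$ is within $|\theta|/2$ of the span of the flagged vectors $(z_i)_{\le d}$.

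For the projection $Q$ onto a fixed $k$-dimensional subspace of $\mathbb R^d$ and $a>1$, it is shown in [12, Lemma 2.2] that
$$
\Pr\big(|Q\theta|^2\ge ak|\theta|^2/d\big)\le\exp\big(k(1-a+\log a)/2\big).
$$
For $1\le k\le d/4$ and $a=3d/(4k)$, the right side is at most $e^{-d/9}$.

Put $k_0=d/(18\log(N+1))$, which is at most $d/4$. There are at most $(N+1)^{k_0}=e^{d/18}$ subsets of at most $k_0$ inputs, and the inputs $z_i$ are independent of $\theta$. So $\theta$ is within $|\theta|/2$ of one of their spans with probability at most $e^{-d/18}\le1/8$.

Thus more than $k_0$ inputs are flagged with probability at least $1/2$. For small $\eta$, (15) gives the claim. $\square$

**Proof of Theorems 1(ii) and 2(ii).** *The classical term.* Let $\lambda=N^{-1/(2r+s)}$ and $d=\lfloor\lambda^{-s}\rfloor$. Take $x$ uniform on $\{\pm\sqrt\lambda\}^d$, coefficients in $\{\pm(N\lambda)^{-1/2}\}^d$, and Gaussian noise of variance $1/4$. These laws belong to $\mathcal P_{r,s}$. Changing one sign gives Kullback–Leibler divergence $8$ between the sample laws. By Assouad's lemma, every estimator has worst-case risk $\gtrsim\lambda^{1-\gamma}d/(N\lambda)\gtrsim\lambda^{2r-\gamma}$.

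*A design with rare categories.* Now let $\gamma\ge1-s$. For $0<p\le p_0:=4^{-1/s}$, put $d=2\lfloor p^{-s}/4\rfloor$, so that $p^{-s}/4\le d\le p^{-s}/2$.

Draw a category $a\in\{1,\dots,d+1\}$. Each of the first $d$ categories, called *rare*, has probability $p$. Let
$$
z=\Big(e_a/\sqrt2,\ (\sqrt{\nu_k}\,\xi_k)_{k\ge1}\Big),\qquad\nu_k=ck^{-1/s},
$$
where $e_a$ is a coordinate vector of $\mathbb R^{d+1}$ and the $\xi_k$ are independent symmetric signs. Choose $c=c(s)$ so small that $\sum_k\nu_k\le1/2$ and $\sum_k\min\{1,\nu_k/t\}\le t^{-s}$ for all $t>0$.

The second-moment matrix is diagonal, with entries $p/2$ on the rare coordinates. Every truncation satisfies $\mathcal N(t)\le(dp^s+2)t^{-s}\le4t^{-s}$. Since $\ell_M(z)\ge M-d-1$, the design is diffuse. Since $\gamma\ge1-s$, we have $\sum_k\nu_k^{1-\gamma}=\infty$.

Let $\theta_a=(-1)^aA$ for $a\le d$, and let the other coordinates vanish, where
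$$
A^2d=(p/2)^{2r-1}.
$$
All the laws (3) then belong to $\mathcal P_{r,s}$.

Apply Proposition 3 with $\eta\le\min\{1/8,A/4\}$. Let $J$ be the number of flagged records in rare categories. At least $d-J$ rare categories contain no flagged record. On the event (10), the restriction of $w$ to those coordinates has norm at most $\eta$. Using $(w_a-\theta_a)^2\ge A^2/2-w_a^2$, we obtain
$$
\mathcal R\ge(p/2)^{1-\gamma}\Big(\frac{A^2}2\big((1-\eta)d-EJ\big)-\eta^2\Big).
$$
In particular,
$$
EJ\le d/4\quad\Longrightarrow\quad\mathcal R\ge\tfrac14(p/2)^{1-\gamma}A^2d=\tfrac14(p/2)^{2r-\gamma}. \tag{17}
$$

*The privacy term.* Take $p=\min\{p_0,1/(8N\delta)\}$ and $\eta\le e^{-\varepsilon}/(8N)$. By (16),
$$
EJ\le Ne^\varepsilon\eta+N\delta dp\le d/4 .
$$
So (17) gives $\mathcal R\gtrsim(1+N\delta)^{-(2r-\gamma)}$. This completes the proof of Theorem 1(ii).

*Exposure.* Choose $p$ so that $\frac14(p/2)^{2r-\gamma}=2\Delta$. If $\Delta_0$ is small, then $p\le p_0$. Since $\mathcal R\le\Delta$, (17) forces $EJ>d/4$. Taking $\eta\le q/(8N)$ in (15) gives exposure at least $d/8\gtrsim\Delta^{-s/(2r-\gamma)}$. $\square$

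**Proof of Corollary 1.** (a) In the preceding proof, $1/p$, $d$ and $1/\eta$ can be taken polynomial in the stated parameters. One may take
$$
M(\kappa)=d+1+\lceil(N+1)^2/(\beta\kappa^2)\rceil .
$$
Also $\underline\sigma_M\ge\min\{p/2,cM^{-1/s}\}$, and $S_P\gtrsim P^{1-(1-\gamma)/s}$ for $P\ge2d+2$. The exponent is positive when $\gamma>1-s$. Hence a polynomial $P$ satisfies (13).

(b) Use the same design with $\nu_k=ck^{-2/s}$. Proposition 3 still applies for $\gamma=1$, because $S_P=P$. On the support, the Gaussian kernel equals
$$
\big(e^{-1/2}+(1-e^{-1/2})1_{\{a=a'\}}\big)\prod_k(1-b_k+b_k\xi_k\xi_k'),\qquad b_k=\frac{1-e^{-2\nu_k}}2\le\nu_k .
$$
Its integral operator is a tensor product. The first factor has $d+1$ eigenvalues. All are at most $1$, and by interlacing at most two exceed $p$. Thus, for small $c$,
$$
\operatorname{Tr}L^s\le(2+dp^s)\prod_k(1+\nu_k^s)\le4 .
$$
Since $\mathcal N(t)\le t^{-s}\operatorname{Tr}L^s$, Assumption 3 holds.

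Let $\chi(x)=(-1)^a$ on rare categories and $\chi(x)=0$ otherwise. As $d$ is even, $\chi$ is an eigenfunction, with eigenvalue
$$
\mu=p(1-e^{-1/2})\prod_k(1-b_k)\asymp p .
$$
Its squared $L^2_{\rho_X}$ norm is $dp$. Therefore $f_\rho=\mu^{r-1}(dp)^{-1/2}E[\chi(x)K_x]$ satisfies Assumption 2. Its value at an input depends only on the category, so the labels are independent of $O$.

The functions $x^{(k)}e^{-|x|^2/2}$, $k\le P$, are orthonormal in the Gaussian RKHS. Their coefficient map $\Lambda:\mathcal H_K\to\mathbb R^P$ is a contraction, and $\Lambda K_x=e^{-|x|^2/2}x$. Since $|x|$ is constant on the support, $\Lambda f_\rho=O\theta$, where $\theta$ has entries $\pm A$ on the rare coordinates and vanishes elsewhere. Here
$$
A^2d\asymp\mu^{2r-2}p\asymp p^{2r-1},\qquad|\theta|\le\|f_\rho\|_K\le1 .
$$
Set $\hat\theta=\Lambda\hat f$. Then $|\hat\theta-O\theta|\le\|\hat f-f_\rho\|_K$. Inequality (17) and both of its consequences follow with different constants.

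(c) Let $P(N)$ be a dimension for which the rare-category argument applies with $\delta=1/N$. Let $\mathcal X\subset\ell^2$ be the union over $N$ of the centered balls of radius $a_N^{1/4}$ in $\mathbb R^{P(N)}$. This set is compact because the radii tend to zero. Use the linear kernel on $\mathcal X$.

For a given $N$, scale the inputs of the rare-category design by $t=a_N^{1/4}$ and the coefficient vector by $t^{2r-1}$. Assumptions 1–3 are preserved. Projecting an estimate onto $\mathbb R^{P(N)}$ does not increase its loss. The argument did not use the distribution of the labels, so it applies to $t^{1-2r}\hat\theta$. The resulting lower bound is a constant times $t^{2(2r-\gamma)}$, and $t^{2(2r-\gamma)}\ge t^4=a_N$. $\square$
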